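# Without Randomization, Order-Free Surveillance Rewards Need One Bit per Accepting Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning (RL) methods for temporal logic often record the accepting sets that remain unvisited in a tracking frontier. With $f$ accepting sets this takes $f$ bits, whereas a counter that fixes a visiting order takes $\lceil\log_2 f\rceil$. This paper shows that the gap is the price of favoring no order. We consider finite, non-randomized reward machines for the task of visiting $f$ regions of a star-shaped workspace infinitely often. A machine is *sound* if all its optimal traces satisfy the task, and *order-free* if renaming the regions maps optimal traces to optimal traces. Every sound order-free machine has more than $2^{f-1}$ states, whatever its rewards, discount factors and agent-controlled transitions. For deterministic machines the exact minimum is $2^f-1$. For $f\ge4$, attaining this minimum forces all optimal moves after the first to be those of a tracking frontier, with one of the two reset rules found in the literature. If invariance is required only under a group $G$ of renamings, we determine the number of bits within a factor $O(\log f)$ for every $G$. We also show that every name-independent construction of Büchi automata needs at least $2^f-2$ states for this task. A randomized tracker avoids these bounds with $f$ states.

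## I. INTRODUCTION

A surveillance task asks a robot to return forever to each of several regions. In linear temporal logic (LTL) it reads
$$\varphi_f=\square\lozenge r_1\wedge\dots\wedge\square\lozenge r_f,$$
and it corresponds to a generalized Büchi condition with $f$ accepting sets. A deterministic memoryless policy cannot alternate between two routes at a junction, so RL methods for such tasks add memory to the state.

Cai, Xiao, Li, Li and Kan [1] embed a *tracking frontier* in the automaton. It lists the accepting sets not yet visited in the current round. They combine it with the rewards of [4] in order to maximize the satisfaction probability in an unknown Markov decision process (MDP). The frontier multiplies the number of states by up to $2^f$. The textbook counter [5] achieves the same objective with a factor of $f$. However, the counter waits for the sets in a fixed order, so the learned behavior depends on how the user numbered the regions. The frontier has no such dependence. This paper asks how far its memory can be reduced while that property is kept.

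**Related works:** The frontier of [1] builds on the accepting frontier function of Hasanbeig et al. [2], which has a different reset rule. Oura et al. [3] use a comparable memory vector. These constructions can be viewed as reward machines [6]. Without a symmetry requirement, $f$ memory states are necessary and sufficient for a generalized Büchi objective [7]. We know of no larger earlier lower bound under symmetry.

The closest bound for finite words concerns one particular language. A nondeterministic automaton for *all* words that contain each of $f$ letters needs $2^f$ states, by the fooling-set method [8], [9]. This does not suffice here, because a reward designer may make any invariant set of satisfying traces optimal. We construct a fooling set of the same size for every nonempty invariant set of such words of a given length.

Particular canonical $\omega$-automata are known to be exponentially larger than minimal ones [10]. Small canonical forms exist for history-deterministic co-Büchi automata [11] and for layered automata [12]. Our bound applies to every name-independent construction of Büchi automata. Lower bounds under symmetry have precedents for linear programs [13] and determinantal representations [14]. Those results assume a symmetric representation, whereas our main theorem assumes only symmetric optimal behavior.

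**Contributions:** The first three results concern finite, non-randomized reward machines whose optimal traces satisfy $\varphi_f$ on one MDP with $f+1$ states. They assume nothing about the density of the rewards or the speed of the optimal policies.

1. An order-free machine has more than $2^{f-1}$ states, so it needs all $f$ bits used in [1]. The bound degrades only linearly if each optimal trace survives a fraction of the renamings (Theorem 1).
2. A deterministic order-free machine needs exactly $2^f-1$ states. For $f\ge4$ and apart from the first move, the frontiers of [1] and [2] are the only optimal behaviors at this size (Theorem 2).
3. For every group of renamings, a single parameter determines the required number of bits within a factor $O(\log f)$ (Theorem 3).
4. Regardless of rewards, a symmetric Büchi automaton for $\varphi_f$ needs $2^f-2$ states. A symmetric deterministic memory that supports deterministic policies in all MDPs needs $2^f-1$ (Theorem 4).

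## II. PRELIMINARIES

Throughout, $f\ge2$ and $[f]=\{1,\dots,f\}$. A *renaming* is a permutation $g\in S_f$, applied to words letter by letter. The accepting sets $F_1,\dots,F_f$ are pairwise disjoint.

### A. Trackers and the Tracking Frontier

A *tracker* is a complete deterministic automaton over $[f]$, some of whose edges are accepting. It reads $i$ whenever the run of the MDP visits $F_i$. It is *faithful* if it takes accepting edges infinitely often exactly when every letter occurs infinitely often.

The *counter* waits for $1,2,\dots,f$ cyclically and has $f$ states. The *frontier* has the nonempty sets $T\subseteq[f]$ as states and starts at $[f]$. A letter outside $T$ causes a non-accepting loop. A letter $i\in T$ causes an accepting edge, which leads to $T\setminus\{i\}$ if $|T|\ge2$. For $T=\{i\}$ there are two conventions:
$$\text{late reset: }\{i\}\xrightarrow{\,i\,}[f],\qquad\text{early reset: }\{i\}\xrightarrow{\,i\,}[f]\setminus\{i\}.$$
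The early reset is the rule of [2]. The late reset is the update rule of [1] once the empty and the full frontier, which have the same successors there, are merged. We reward every deletion, including the first of a round. All three trackers are faithful.

We use the following result of Bozkurt et al. [4, Corollary 2]. In a finite MDP, give the states of a set $B$ reward $1-r_F$ and discount $r_F$. Give the other states reward $0$ and discount $\gamma_F$. Suppose that $r_F\to1$ and $(1-\gamma_F)/(1-r_F)\to0$ as $\gamma_F\to1$. Then, for $\gamma_F$ close enough to $1$, optimal deterministic stationary policies maximize the probability of visiting $B$ infinitely often, from every state.

In the product of an MDP and a tracker, let $B$ consist of the states at which the tracker takes an accepting edge. Every faithful tracker then yields policies that maximize the probability of the generalized Büchi condition.

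### B. Reward Machines on the Star

The *star* is a deterministic MDP with states $s_0,\dots,s_f$, where $s_i$ is labeled $r_i$. At the initial state $s_0$, action $i$ leads to $s_i$. The only action at $s_i$ returns to $s_0$. This is Example 1 of [1] with $f$ regions and without self-loops. A run is described by its *trace* in $[f]^\omega$, the sequence of regions visited.

**Definition 1.** A *reward machine* has a finite set of states, an initial state $z_0$, and finitely many edges $z\xrightarrow{i}z'$ with $i\in[f]$. Every state has an outgoing edge. Each edge $e$ has a reward $R(e)\in\mathbb R$ and a discount $\gamma(e)\in(0,1)$. The agent chooses an infinite path $e_0e_1\ldots$ from $z_0$ and receives
$$\sum_{t\ge0}R(e_t)\prod_{j<t}\gamma(e_j).$$
The label of a path of maximum return is an *optimal trace*. The machine is *deterministic* if no two edges share both their source and their letter.

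A product of the star with a finite, non-randomized automaton has this form. The states are the values of the automaton memory at $s_0$. An edge combines the steps of one excursion, including any $\epsilon$-transitions chosen by the agent. A method that works for all labeled MDPs must work for the star, so lower bounds for Definition 1 apply to it.

## III. PROBLEM STATEMENTS

**Definition 2.** A reward machine is *sound* if every optimal trace contains every letter infinitely often. For $G\le S_f$, it is *$G$-invariant* if each $g\in G$ maps optimal traces to optimal traces. It is *order-free* if it is $S_f$-invariant.

Since $\varphi_f$ can be satisfied surely on the star, soundness is what maximum probabilistic satisfaction requires there. Order-freeness places no symmetry condition on the states, edges or rewards.

**Problem 1.** Determine the least number $N(G)$ of states of a sound $G$-invariant reward machine, in particular for $G=S_f$.

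One might expect that allowing all $f!$ visiting orders already costs $2^f$ states. The next example shows that it does not.

**Example 1.** Take states $(j,c)$ with $j\in[f]$ and $0\le c<f$, and a constant discount. The letter $j$ leads to $(j+1,0)$, cyclically, with reward $1$. Any other letter leads to $(j,c+1)$ with reward $1$ if $c<f-1$, and loops with reward $0$ if $c=f-1$.

A trace is optimal exactly when each awaited letter arrives within $f$ steps. The machine is therefore sound. Moreover, every periodic tour $(g(1)\cdots g(f))^\omega$ is optimal, although there are only $f^2$ states.

Hence a lower bound cannot be read off from the tours alone. It must find suitable witnesses inside an unknown set of optimal traces.

## IV. AUTOMATON ANALYSIS

Section IV-A reduces a reward machine to a labeled graph. Section IV-B constructs fooling sets for invariant languages. Section IV-C gives the counting argument behind the exact bounds.

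### A. The Graph of Optimal Moves

Let $U(z)$ be the optimal return from $z$. The *slack* of an edge $e$ from $z$ to $z'$ is
$$\Delta(e)=U(z)-R(e)-\gamma(e)U(z').$$
The *optimal graph* consists of the zero-slack edges that can be reached from $z_0$ through zero-slack edges.

**Lemma 1.** *Every vertex of the optimal graph has an outgoing edge, and the optimal traces are the labels of its infinite paths from $z_0$. The machine is sound if and only if every cycle of this graph contains all letters.*

*Proof.* By the Bellman equation, slacks are nonnegative and every state has an edge of slack zero. By telescoping, the return of a path from $z_0$ is
$$U(z_0)-\sum_{t\ge0}\Delta(e_t)\prod_{j<t}\gamma(e_j).$$
Discounts are positive, so the path is optimal exactly when all its slacks vanish.

A reachable cycle that omits a letter gives an optimal trace that violates $\varphi_f$. Conversely, an infinite path that eventually omits a letter contains such a cycle. ∎

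A simple cycle and a shortest path to it can be followed by a stationary policy. Soundness is thus equivalent to requiring that every optimal deterministic stationary policy satisfy $\varphi_f$.

Consider a tracker in which every state has an accepting edge, with the rewards of Section II-A. An accepting excursion has $R=\gamma_F(1-r_F)$ and $\gamma=\gamma_Fr_F$. Any other excursion has $R=0$ and $\gamma=\gamma_F^2$. The positive constant $\gamma_F(1-r_F)/(1-\gamma_Fr_F)$ solves the Bellman equation, so the zero-slack edges are exactly the accepting ones. In particular, both frontiers are sound and order-free.

### B. Fooling Sets of Invariant Languages

In this subsection the alphabet is $\Sigma_k=\{0\}\cup[k]$, and every renaming fixes the neutral letter $0$.

A *fooling set* [8] for $W\subseteq\Sigma_k^n$ is a set of pairs $(x,y)$ with $xy\in W$ such that, for any two different pairs $(x,y)$ and $(x',y')$, at least one of $xy'$ and $x'y$ lies outside $W$. We call $|x|$ the *cut* of the pair. Pairs with different cuts meet the condition automatically.

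The following *extension step* will be used twice. Fix a letter $c$ and an interval $I=[a,b]$ of positions, where $b=a-1$ is allowed. Let $W^*$ consist of the words of $W$ with no $c$ in $I$, and let $W'$ be the set of their restrictions to $I$. Given a fooling set for $W'$, extend each of its words to a word of $W^*$ and cut it at the same place.

The result is a fooling set for $W$ of the same size, with cuts in $[a-1,b]$. Indeed, if two extended pairs have the same cut, both crossed words have no $c$ in $I$. If both were in $W$, both restrictions would be in $W'$.

**Lemma 2.** *Let $W\subseteq\Sigma_k^n$ be nonempty and invariant under $S_k$. If every word of $W$ contains all letters of $[k]$, then $W$ has a fooling set of size $2^k$.*

*Proof.* We use induction on $k$. For $k=0$, any single pair will do.

Let $k\ge1$. Call an interval of positions *complete* if every word of $W$ contains all of $[k]$ within it. Choose a complete interval $[\sigma,\tau]$ that is minimal under inclusion, and put
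$$I_1=[\sigma,\tau-1],\qquad I_2=[\sigma+1,\tau].$$
Let $W_j$ be the set of words of $W$ with no $k$ in $I_j$. Since $I_j$ is not complete and $W$ is invariant, $W_j$ is nonempty.

A word of $W_j$ has $k$ at the only position of $[\sigma,\tau]\setminus I_j$. It therefore contains all of $[k-1]$ within $I_j$. The restrictions of $W_j$ to $I_j$ are invariant under $S_{k-1}$, so they satisfy the hypotheses for $k-1$. Induction and the extension step give two fooling sets for $W$, one for each $j$, of size $2^{k-1}$ each.

Take $(x,y)$ from the first and $(x',y')$ from the second, with the same cut $t$. Then $\sigma\le t\le\tau-1$. The word $x$ has no $k$ in $[\sigma,t]\subseteq I_1$, and $y'$ has none in $[t+1,\tau]\subseteq I_2$. Thus $xy'$ omits $k$ on a complete interval, and $xy'\notin W$. In particular the two pairs differ. The union is a fooling set of size $2^k$. ∎

A machine can reuse one state at different times, so Lemma 2 does not bound its size directly. We rule out this reuse by working inside a longest interval that omits a letter.

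**Lemma 3.** *Let $H$ be a nonempty finite graph with edges labeled in $\Sigma_k$, where $k\ge1$. Suppose that every vertex has an outgoing edge and that every cycle contains all of $[k]$. Suppose also that, for each label $u$ of a finite path, $g(u)$ labels a path for at least a fraction $p$ of the $g\in S_k$. Then $H$ has at least $p\,2^{k-1}$ vertices.*

*Proof.* Let $L$ be the set of all renamings of labels of finite paths. Let $\ell$ be the greatest length of a word of $L$ that omits a letter of $[k]$. It is finite by the condition on cycles. Put
$$W=\{u\in L:\ |u|=\ell\text{ and }u\text{ omits }k\}.\tag{1}$$
This set is nonempty and invariant under $S_{k-1}$.

Every $u\in W$ contains all of $[k-1]$. Otherwise $u$ would omit two letters, and a one-letter extension of $u$ in $L$ would still omit one of them. By Lemma 2, $W$ has a fooling set of size $2^{k-1}$.

By averaging, there is a $g\in S_k$ such that $g(xy)$ labels a path for at least $p\,2^{k-1}$ of these pairs. Choose one such path for each of them, and mark the vertex that it reaches at the cut.

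Suppose that two pairs $(x,y)$ and $(x',y')$ mark the same vertex. Exchanging the tails of their paths shows that $xy'$ and $x'y$ belong to $L$. Both omit $k$, so both have length at most $\ell$. Their lengths sum to $2\ell$, so both belong to $W$. This contradicts the fooling property, and the marked vertices are distinct. ∎

### C. Delay Vectors

Let $H$ be a finite graph labeled by $[f]$ that has a cycle and in which every cycle contains all letters. Let $d_i(z)$ be the length of a longest path from $z$ that omits $i$. We call $d(z)\in\mathbb N^f$ the *delay vector* of $z$. Every edge $z\xrightarrow{a}z'$ satisfies
$$d_i(z)\ge d_i(z')+1\qquad\text{for all }i\ne a.\tag{2}$$

Let $V$ be the set of vertices at which arbitrarily long paths end. It is nonempty and closed under successors, and each of its vertices has a predecessor in $V$.

A vector has a *break* at $k\in[f-1]$ if its $k$-th largest entry exceeds its $(k+1)$-th largest entry. Let $\alpha_k$ be the maximum, over $z\in V$, of the $k$-th largest entry of $d(z)$.

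**Lemma 4.** *If $d(V)$ is closed under permutations of the coordinates, then it contains at least $2^f-2$ nonconstant vectors. If $f\ge4$ and equality holds, these vectors are in bijection with the nonempty proper subsets $P$ of $[f]$. The vector of $P$ equals $\alpha_{|P|}$ on $P$ and a smaller constant outside $P$.*

*Proof.* Every vector that attains $\alpha_k$ has a break at $k$. Otherwise $k+1$ of its entries would be at least $\alpha_k$. By (2), a predecessor in $V$ would then have $k$ entries above $\alpha_k$, which is impossible. So each $k\in[f-1]$ is a break of some orbit in $d(V)$.

Consider an orbit with breaks $k_1<\dots<k_r$. Its vectors correspond to the chains $P_1\subset\dots\subset P_r$ with $|P_j|=k_j$, where $P_j$ holds the $k_j$ largest entries. A given $P_j$ extends to at least $2^{r-1}$ chains, because working outward from it leaves at least two choices for each further set. The size of the orbit is therefore at least
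$$2^{r-1}\max_j\binom f{k_j}\ \ge\ \sum_{j=1}^r\binom f{k_j}.\tag{3}$$
Summing over the orbits gives at least $\sum_{k=1}^{f-1}\binom fk=2^f-2$ vectors.

If $r\ge3$, inequality (3) is strict. If $r=2$, the orbit size can equal the right side only when
$$\binom{k_2}{k_1}=\binom{f-k_1}{k_2-k_1}=2,$$
which forces $f=3$. So for $f\ge4$, equality means that every nonconstant orbit has one break and that each $k$ is the break of exactly one orbit. By the first paragraph, that orbit attains $\alpha_k$. ∎

## V. MEMORY OF LEARNING-BASED CONTROL SYNTHESIS

This section solves Problem 1, first for full symmetry and then approximately for every group. It ends with bounds that do not involve rewards.

### A. Order-Free Reward Design

**Theorem 1.** *Consider a reward machine with $N$ states, not necessarily deterministic.*

1. *If it is sound and order-free, then $N\ge2^{f-1}+1$.*
2. *If it is sound and every optimal trace remains optimal under at least a fraction $p$ of the renamings, then $N\ge p\,2^{f-1}$.*
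3. *If it is order-free, then some optimal trace visits at most $1+\log_2N$ regions infinitely often.*

*Proof.* Let $H$ be the optimal graph. The labels of its finite paths are the factors of optimal traces.

**Part 1:** Take $\ell$ and $W$ as in (1), with $k=f$. By order-freeness, every word of $W$ labels a path. Let $\sigma$ be the largest position such that every word of $W$ contains all of $[f-1]$ within $[\sigma,\ell]$.

By maximality and invariance, some words of $W$ omit $f-1$ on $I=[\sigma+1,\ell]$. These words have $f-1$ at position $\sigma$, so they contain all of $[f-2]$ within $I$. Lemma 2 and the extension step give a fooling set for $W$ made of $2^{f-2}$ such words with their cuts, all cuts being at least $\sigma$. As in Lemma 3, these pairs mark distinct vertices.

Let $z$ be marked at cut $t$. A path of length $t$ that omits $f$ ends at $z$, so $d_f(z)\le\ell-t$. The marking path continues for $\ell-t$ steps without the letter $f-1$. By the maximality of $\ell$, its next edge must carry $f$. Hence $d_{f-1}(z)\ge\ell-t+1$.

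So at least $2^{f-2}$ states have $d_{f-1}>d_f$. Exchanging the two letters gives at least $2^{f-2}$ states with $d_f>d_{f-1}$. The state $z_0$ is in neither class, because order-freeness makes $d(z_0)$ constant.

**Part 2:** Apply Lemma 3 to $H$.

**Part 3:** Choose a cycle of $H$ with the fewest distinct letters, and let $K$ be its set of letters. Let $H_K$ be the union of the infinite paths of $H$ that use only letters of $K$. Every cycle of $H_K$ contains all of $K$.

The labels of the infinite paths of $H_K$ are those suffixes of optimal traces that lie in $K^\omega$. This set is invariant under the permutations of $K$. Lemma 3 with $p=1$ gives $N\ge2^{|K|-1}$. Reaching the chosen cycle and repeating it gives the required trace. ∎

Part 1 shows that none of the $f$ bits of the frontier can be saved. Part 3 shows how badly a smaller machine fails. If an order-free machine has polynomial size, some optimal trace eventually neglects all but $O(\log f)$ regions.

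**Theorem 2.** *A deterministic, sound, order-free reward machine has at least $2^f-1$ states, and both frontiers attain this bound.*

*Suppose that $f\ge4$ and that such a machine has exactly $2^f-1$ states. Then its states can be identified with the nonempty subsets of $[f]$, with $z_0=[f]$, so that its optimal graph is one of the following:*

- *the graph of accepting edges of the late-reset frontier;*
- *the graph of accepting edges of the early-reset frontier, except possibly for the edges leaving $z_0$, a state that is never re-entered.*

*Proof.* For a prefix $u$ of an optimal trace, let $z_u$ be the state reached by $u$. By determinism, $d_i(z_u)$ is the greatest length of a word $v$ that omits $i$ and for which $uv$ is a prefix of an optimal trace. Order-freeness gives
$$d_{g(i)}(z_{g(u)})=d_i(z_u).\tag{4}$$
If $z\in V$, then $z=z_u$ for infinitely many $u$. Infinitely many of the words $g(u)$ lead to one common state, which lies in $V$. Hence $d(V)$ is closed under permutations. Lemma 4 provides $2^f-2$ states with nonconstant vectors, and $d(z_0)$ is constant. This proves the bound.

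Now assume equality and $f\ge4$. By Lemma 4, the states other than $z_0$ lie in $V$ and correspond to the nonempty proper subsets $P\subset[f]$. Write $z_0$ as $P=\emptyset$. By (4), renaming the sets and the letter of an optimal edge gives an optimal edge. We classify the optimal edges $P\xrightarrow{a}P'$ with $P\in V$.

Let $k=|P'|\ge1$. By (2), the entries of $d(P)$ on $P'\setminus\{a\}$ exceed $\alpha_k$. At most $k-1$ entries can do so. Therefore $a\in P'$, and the entries above $\alpha_k$ are exactly those on $P'\setminus\{a\}$.

**Case 1:** $|P'|\ge2$. Then $d(P)$ has a break at $k-1$, so $P=P'\setminus\{a\}$. Call an edge from $P$ to $P\cup\{a\}$ with letter $a\notin P$ an *insertion*. Every state of $V$ has a predecessor in $V$. By symmetry, all insertions with $1\le|P|\le f-2$ are therefore present.

**Case 2:** $P'=\{a\}$ or $P'=\emptyset$. Suppose first that $P=\emptyset$. Soundness excludes a loop, so the edge is an insertion. Thus, whenever $\emptyset\in V$, all insertions from $\emptyset$ are present.

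If $P\ne\emptyset$, call the edge a *reset* and put $K=P\cup\{a\}$. By symmetry, every subset of $K$ of size $|P|$ has a reset whose letter lies in $K$ and whose target is a subset of $K$ of size at most one. Every smaller subset of $K$ that belongs to $V$ has an insertion with a letter in $K$. This gives an infinite path that uses only letters of $K$. Soundness forces $K=[f]$, that is, $P=[f]\setminus\{a\}$.

States of size $f-1$ need outgoing edges, so resets exist. By determinism and symmetry, either all of them lead to $\emptyset$ or all of them lead to the singleton of their letter. Putting $T=[f]\setminus P$ gives the late and the early reset, respectively. ∎

### B. Partial Symmetry

A workspace may have only some symmetries, and it is then natural to demand invariance only under those.

For a permutation group $G$, let $\kappa(G)$ be the largest $k$ for which there are disjoint nonempty sets of points $B_1,\dots,B_k$ such that every even permutation of these sets is induced by an element of $G$. If $G$ acts on at least two points, then $\kappa(G)\ge2$. The parameter does not increase when we pass to a subgroup, restrict to an invariant set, or pass to the action on a system of blocks.

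We use two results on a primitive group $\Gamma$ of degree $m$.

- **Praeger and Saxl [15].** If $\Gamma$ does not contain $A_m$, then $|\Gamma|<4^m$.
- **Maróti [16].** One of three cases holds. (i) $(A_a)^r\le\Gamma\le S_a\wr S_r$, acting on $r$-tuples of $b$-subsets of $[a]$, so that $m=\binom ab^r$. (ii) $\Gamma$ is one of $M_{11},M_{12},M_{23},M_{24}$ in its 4-transitive action. (iii) $|\Gamma|<m^{1+\lfloor\log_2m\rfloor}$.

The second result depends on the classification of finite simple groups. The induction over blocks below is standard; compare [17].

**Lemma 5.** *Let $G$ have degree $n$ and $\kappa(G)\le k$, where $k\ge2$. Put $c=\max\{16,(k!)^{1/(k-1)}\}$. Then $|G|\le c^{\,n-1}$. Moreover, the points can be ordered so that every initial segment has at most $n^{2k+\log_2n}$ images under $G$.*

*Proof.* We first show that a primitive group $\Gamma$ of degree $m\ge2$ with $\kappa(\Gamma)\le k$ satisfies
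$$|\Gamma|\le c^{\,m-1}\qquad\text{and}\qquad|\Gamma|\le m^{2k+\log_2m}.\tag{5}$$
If $\Gamma\supseteq A_m$, then $m\le k$. In this case $m!\le c^{m-1}$, because $(m!)^{1/(m-1)}$ increases with $m$. Otherwise $|\Gamma|<4^m\le16^{m-1}$. This proves the first bound.

The second bound is immediate in Maróti's case (iii). In case (ii), $m\ge11$ and $|\Gamma|\le m^7$, which suffices.

In case (i) we may assume $1\le b\le a/2$. Fix all coordinates of a tuple but the first, and fix $b-1$ elements of the first. The remaining element can be chosen in $a-b+1$ ways, and $\Gamma$ induces every even permutation of the resulting points. Hence $a<2k$. Since $m\ge a^r$,
$$|\Gamma|\le a^{ar}r^r\le m^{2k}\,m^{\log_2m}.$$

We now use induction on $n$. The case $n=1$ is trivial.

**Case 1:** $G$ is intransitive. Split the points into two nonempty invariant sets. The group embeds in the product of its two restrictions, which bounds its order. Concatenate the two orderings given by induction. Each initial segment meets at least one of the two sets fully or not at all, so its number of images is bounded by induction.

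**Case 2:** $G$ is transitive. Choose a system of $m\ge2$ blocks, possibly singletons, on which $G$ induces a primitive group $\Gamma$. Let $G_0$ be the kernel of this action. Applying induction to the restriction of $G_0$ to each block gives
$$|G|=|\Gamma||G_0|\le c^{\,m-1}c^{\,m(n/m-1)}=c^{\,n-1}.$$
Concatenate the orderings of the blocks. An initial segment has at most $(n/m)^{2k+\log_2n}$ images under $G_0$, and at most $|\Gamma|$ times as many under $G$. Now apply (5). ∎

**Theorem 3.** *For every $G\le S_f$, with $\kappa=\kappa(G)$,*
$$\max\{f,\,2^{\kappa-2}\}\ \le\ N(G)\ \le\ f^{\,1+2\kappa+\log_2f}.\tag{6}$$
*The upper bound is achieved by a faithful tracker. Furthermore, as $|G|^{1/f}\to\infty$,*
$$\log_2N(G)\ge(\mathrm e-o(1))\,|G|^{1/f}.\tag{7}$$

*Proof.* A simple cycle in the optimal graph of a sound machine contains all letters, so $N(G)\ge f$.

Let $B_1,\dots,B_\kappa$ witness $\kappa(G)$. In the optimal graph of a sound $G$-invariant machine, replace each letter of $B_j$ by $j$ and every other letter by $0$. Every cycle now contains all of $[\kappa]$, and the set of path labels is invariant under even permutations. Lemma 3 with $p=1/2$ gives $N(G)\ge2^{\kappa-2}$.

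For the upper bound, order $[f]$ as in Lemma 5. Let $\mathcal T$ consist of all $G$-images of the nonempty final segments. These are the complements of images of initial segments, so $|\mathcal T|\le f\cdot f^{2\kappa+\log_2f}$.

Restrict the late-reset frontier to $\mathcal T$, replacing each edge that would leave $\mathcal T$ by a non-accepting loop. Every state keeps an accepting edge, namely the image of a step from one final segment to the next, or a reset. Accepting edges therefore recur if all letters recur. Conversely, all letters are read between two resets. The tracker is thus faithful. Its accepting edges are invariant under $G$, so by Section IV-A it gives a sound $G$-invariant machine.

Finally, suppose that $|G|^{1/f}\to\infty$. Lemma 5 gives $\kappa\to\infty$ and
$$|G|^{1/f}\le(\kappa!)^{1/(\kappa-1)}=(1+o(1))\,\kappa/\mathrm e.$$
Together with $\log_2N(G)\ge\kappa-2$, this proves (7). ∎

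With $\beta=\kappa(G)+\log_2f$, inequality (6) gives
$$\beta/2-1\ \le\ \log_2N(G)\ \le\ 2\beta\log_2f.$$
In particular, a family of symmetry groups admits machines of quasi-polynomial size exactly when $\kappa(G)$ is polylogarithmic in $f$.

### C. Bounds That Do Not Depend on the Reward

Call an automaton over $[f]$ *symmetric* if every $g\in S_f$ has a permutation $\pi_g$ of the states with the following properties. It preserves the set of initial states, it maps each edge $z\xrightarrow{i}z'$ to an edge $\pi_g(z)\xrightarrow{g(i)}\pi_g(z')$, and it preserves acceptance. We place acceptance on edges, which includes acceptance on states as a special case.

**Theorem 4.**

1. *A symmetric nondeterministic Büchi automaton that accepts at least one word, and only words in which all letters recur, has at least $2^f-2$ states.*
2. *Suppose that a symmetric tracker has fewer than $2^f-1$ states. Then there is a deterministic MDP in which $\varphi_f$ can be satisfied, but not by any deterministic policy that depends only on the current states of the MDP and the tracker.*

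*Proof.* **Part 1:** Keep only the edges that lie on a reachable closed walk containing an accepting edge. In the resulting nonempty graph, let $h(z)$ be the distance from $z$ to the source of an accepting edge. Let $H$ consist of its accepting edges and of its edges that decrease $h$.

Every vertex of $H$ has an outgoing edge. Every cycle of $H$ contains an accepting edge and is reachable in the automaton, so it contains all letters. The construction commutes with each $\pi_g$. The delay vectors of $H$ therefore satisfy $d_{g(i)}(\pi_g(z))=d_i(z)$, and $V$ is invariant. Lemma 4 gives $2^f-2$ states with nonconstant vectors.

**Part 2:** We use the connection between memory and unions of rejecting cycles from [18]. Call an edge *essential* if every closed walk through it contains all letters. Let $C$ be a reachable bottom strongly connected component of the tracker.

Suppose that $C$ has an essential edge. Declaring exactly the essential edges accepting gives an automaton as in Part 1. It has $2^f-2$ states with nonconstant delay vectors. None of them is the initial state, which every $\pi_g$ fixes. This contradicts the size assumption.

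Hence every edge of $C$ lies on a closed walk that omits a letter. Among such walks in $C$, choose one with the most distinct edges. Let $z$ be a state on it, $u$ its label read from $z$, and $i$ a letter that it omits. The $i$-edge from $z$ begins another closed walk whose label $v$ omits a letter. By maximality, $uv$ contains all letters.

Build an MDP whose initial path spells a word that leads the tracker to $z$. Let this path end at a junction labeled $r_0$, with two loops that spell $u$ and $v$. Alternating between the loops satisfies $\varphi_f$. The tracker is in state $z$ at every visit to the junction, so a policy of the stated kind always takes the same loop and fails. ∎

Part 1 applies to canonical forms. Call a construction that assigns a Büchi automaton to each language *name-independent* if renaming the letters of the language renames the automaton, up to isomorphism. On the language of $\varphi_f$, such a construction returns a symmetric automaton. It therefore uses at least $2^f-2$ states, although a deterministic automaton with $f$ states exists.

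## VI. CASE STUDIES

Three constructions show how sharp the results are and why their hypotheses are needed.

**(1) Interchangeable Groups of Regions:** Split the regions into $f/k$ groups of size $k$, and let $G=(S_k)^{f/k}$ permute each group independently. Order the regions group by group. The tracker in the proof of Theorem 3 then has at most $(f/k)2^k$ states, while $|G|^{1/f}=(k!)^{1/k}$. If $k/\log f\to\infty$, this gives
$$\log_2N(G)\le(\mathrm e+o(1))\,|G|^{1/f}.$$
The constant in (7) is therefore optimal.

**(2) Partial Coverage:** Fix $2\le k\le f$. A random map $[f]\to[k]$ is bijective on a given $k$-set with probability greater than $\mathrm e^{-k}$. By a union bound, some family of at most $\lceil\mathrm e^kk\ln f\rceil$ surjective maps contains such a map for every $k$-set. This is color coding [19].

Let the agent choose a map at the start of each round, and run the late-reset frontier on the $k$ colors. The machine has $2^{O(k)}\log f$ states. Its optimal traces are exactly the concatenations of blocks of $k$ distinct letters. It is thus order-free, and every optimal trace visits at least $k$ regions infinitely often. For $k\ge\log_2\log_2f$, Part 3 of Theorem 1 is tight up to a constant factor.

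**(3) Randomized Tracking:** Let the memory hold one uniformly random index $j\in[f]$. On a visit to $F_j$, accept and draw a new index independently. This is the probabilistic reading of the canonical automata of [11], [12], specialized to our task. It has $f$ states, and its law is invariant under all renamings.

If every set is visited infinitely often, the memory accepts infinitely often. Conversely, an infinite sequence of draws almost surely contains every index infinitely often. So infinitely many acceptances almost surely imply that every set is visited infinitely often.

A policy on the original MDP can simulate the draws, so the maximum satisfaction probability is unchanged. The result of [4] quoted in Section II-A now gives policies of maximum satisfaction probability. They are deterministic functions of the augmented state, although the memory update is random. The size $f$ is optimal, because such a policy on the star uses at most one action at $s_0$ per memory state.

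## VII. CONCLUSION

A finite, non-randomized reward that enforces a surveillance task without depending on the names of the regions needs one bit per accepting set. Among deterministic machines, the tracking frontier has exactly the minimum size, and for $f\ge4$ its two reset rules give the only optimal behaviors of that size after the first move. Any saving in bits over [1] must therefore break the symmetry or use randomness.

Two gaps remain. With agent-controlled transitions, the minimum number of states is only known to lie between $2^{f-1}+1$ and $2^f-1$. For general groups, the bounds on the number of bits differ by a factor $O(\log f)$.

## REFERENCES

[1] M. Cai, S. Xiao, B. Li, Z. Li, and Z. Kan, "Reinforcement learning based temporal logic control with maximum probabilistic satisfaction," arXiv:2010.06797, 2020.

[2] M. Hasanbeig, Y. Kantaros, A. Abate, D. Kroening, G. J. Pappas, and I. Lee, "Reinforcement learning for temporal logic control synthesis with probabilistic satisfaction guarantees," in *Proc. CDC*, 2019. arXiv:1909.05304.

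[3] R. Oura, A. Sakakibara, and T. Ushio, "Reinforcement learning of control policy for linear temporal logic specifications using limit-deterministic generalized Büchi automata," *IEEE Control Syst. Lett.*, vol. 4, 2020.

[4] A. K. Bozkurt, Y. Wang, M. M. Zavlanos, and M. Pajic, "Control synthesis from linear temporal logic specifications using model-free reinforcement learning," in *Proc. ICRA*, 2020. arXiv:1909.07299.

[5] C. Baier and J.-P. Katoen, *Principles of Model Checking*. MIT Press, 2008.

[6] R. Toro Icarte, T. Klassen, R. Valenzano, and S. McIlraith, "Using reward machines for high-level task specification and decomposition in reinforcement learning," in *Proc. ICML*, 2018.

[7] S. Dziembowski, M. Jurdziński, and I. Walukiewicz, "How much memory is needed to win infinite games?" in *Proc. LICS*, 1997.

[8] J.-C. Birget, "Intersection and union of regular languages and state complexity," *Inform. Process. Lett.*, vol. 43, 1992.

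[9] P. Karandikar, M. Niewerth, and P. Schnoebelen, "On the state complexity of closures and interiors of regular languages with subwords and superwords," arXiv:1406.0690.

[10] L. Bohn and C. Löding, "Constructing deterministic parity automata from positive and negative examples," *TheoretiCS*, vol. 3, 2024.

[11] B. Abu Radi and O. Kupferman, "Minimization and canonization of GFG transition-based automata," *Log. Methods Comput. Sci.*, vol. 18, 2022.

[12] A. Casares, C. Löding, and I. Walukiewicz, "Layered automata: A canonical model for automata over infinite words," arXiv:2601.15940, 2026.

[13] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *J. Comput. Syst. Sci.*, vol. 43, 1991.

[14] J. M. Landsberg and N. Ressayre, "Permanent v. determinant: An exponential lower bound assuming symmetry," in *Proc. ITCS*, 2016.

[15] C. E. Praeger and J. Saxl, "On the orders of primitive permutation groups," *Bull. London Math. Soc.*, vol. 12, 1980.

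[16] A. Maróti, "On the orders of primitive groups," *J. Algebra*, vol. 258, 2002.

[17] L. Babai, P. J. Cameron, and P. P. Pálfy, "On the orders of primitive groups with restricted nonabelian composition factors," *J. Algebra*, vol. 79, 1982.

[18] A. Casares, "On the minimisation of transition-based Rabin automata and the chromatic memory requirements of Muller conditions," in *Proc. CSL*, 2022.

[19] N. Alon, R. Yuster, and U. Zwick, "Color-coding," *J. ACM*, vol. 42, 1995.
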